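\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}{Example}
\newcommand{\QED}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\QEX}{\hspace*{\fill}$\blacksquare$}
\newcommand{\At}{{\sf At}}
\newcommand{\SAT}{{\sf SAT}}
\newcommand{\ov}{\overline}
\newcommand{\A}{{\mathcal A}}

\begin{document}
\title{Second-Order Quantifier Elimination with Arbitrary Constraints\\
{\small (A Classification of Clause Skeletons into Four Types)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Classification of Clause Skeletons}
\institute{}
\maketitle

\begin{abstract}
We study the elimination of predicate symbols from finite sets of
constrained clauses $\phi_i \,\|\, C_i$. The clauses $C_i$, which form
the \emph{skeleton}, are one-sorted and have only variables as arguments.
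Peuter, Marohn and Sofronie-Stokkermans showed that if the skeleton has a
finite saturation, then the result can be described by constrained Horn
clauses, in the same way for all constraints $\phi_i$. We determine
exactly which skeletons have such a uniform description. For predicates
of any arity there are four cases: the result is first-order; it needs
recursion, but linear Horn clauses suffice; it needs non-linear Horn
clauses; or it cannot be expressed even in fixpoint logic with counting.
Satisfiability of sets of ground instances of the skeleton is then,
respectively, in ${\sf AC}^0$, {\sf NL}-complete, {\sf P}-complete or
{\sf NP}-complete. The inexpressibility results concern uninterpreted
constraints and use no complexity-theoretic assumption. For fixed
predicate symbols, it is decidable which case holds.
\end{abstract}

\section{Introduction}

This work starts from a question left by the method of Peuter, Marohn and
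Sofronie-Stokkermans \cite{PMS} for comparing graph classes in wireless
network theory. They eliminate a predicate $P$ from a set
$N=\{\phi_i\,\|\,C_i\}$ of constrained clauses by ordered resolution.
This often diverges. In \cite[Section~5.2]{PMS} they show that if the
skeleton $\{C_i\}$ has a finite saturation, then a finite set of
constrained Horn clauses characterizes the models of $\exists P\,N$.
These Horn clauses depend only on the skeleton, and the constraints
$\phi_i$ are simply inserted into them. We ask how far the assumption of
finite saturation can be weakened.

\smallskip\noindent
We answer this for all one-sorted skeletons, with any number of
predicates of any positive arity. The results are as follows.
\begin{itemize}
\item Every skeleton has one of four types, which determines the simplest
description of the result that is valid for all constraints
(Theorem~\ref{main}).
\begin{center}
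\begin{tabular}{c@{\qquad}l@{\qquad}l}
\hline
Type & Simplest description & Ground satisfiability\\
\hline
0 & first-order formula & in ${\sf AC}^0$\\
1 & linear Horn clauses & {\sf NL}-complete\\
2 & Horn clauses & {\sf P}-complete\\
3 & none by Horn clauses & {\sf NP}-complete\\
\hline
\end{tabular}
\end{center}
\item The lower bounds in the middle column are unconditional. They hold
for uninterpreted constraints, even if the Horn clauses may use arbitrary
first-order formulae built from these constraints and equality.
\item One explicit set of Horn clauses works whenever any such description
exists (Corollary~\ref{universal}).
\item For fixed predicate symbols, the type is computable
(Theorem~\ref{decidable}).
\end{itemize}
In particular, a skeleton without a Horn description is always
{\sf NP}-complete. Linear equations modulo 2, the usual example of a
tractable problem beyond fixpoint logic, can only be encoded by skeletons
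which also encode 3-SAT.

\medskip\noindent{\em Related work.}
Elimination by resolution goes back to SCAN \cite{GO}; see \cite{AHS} for
recent work. Nonnengart and Sza{\l}as \cite{NS} give a syntactic condition
under which the result is a fixpoint formula. Like the condition in
\cite{PMS}, it is only sufficient.

For one unary predicate, our complexity classification is contained in
Schaefer's theorem \cite{Schaefer} and its refinement \cite{ABISV}.
Several unary predicates lead to signed clauses, for which dichotomies
are proved in \cite{CCHS}. Bodirsky and Pinsker \cite{BP} prove a
{\sf P}/{\sf NP}-complete dichotomy for formulae about one symmetric
irreflexive relation. Our problems belong to guarded monotone SNP
\cite{BCLW}. For that logic first-order rewritability is decidable
\cite{BPR}, and so is Datalog rewritability in the monadic case
\cite{MNPW}. The logic also expresses linear equations, so a complexity
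dichotomy for it would not tell which skeletons have Horn descriptions.
Dorochko and Wrona \cite{DW} separate first-order from {\sf L}-hard
problems for a large class of infinite templates. Classifications with
three or four classes like ours are known for certain ontology-mediated
queries \cite{LS,GKKPZ}. We know of none that covers all skeletons.

Three of our tools are borrowed. The local maps of Section~\ref{prelim}
are canonical functions in the sense of \cite{BPT}. The weights in
Section~\ref{abstraction} are those which define q-Horn formulae
\cite{BCH}. The Horn clauses of Section~\ref{notree} are a form of
canonical Datalog program \cite{FV}. The new part is to eliminate atoms
according to the number of elements in them, using minimally
unsatisfiable sets. At each stage, either the remaining problem has a
q-Horn abstraction or the minimal sets can be glued into gadgets for 3-SAT.

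\medskip\noindent{\em Structure of the paper.}
Section~\ref{motivation} states the problem and defines the types.
Section~\ref{prelim} studies minimally unsatisfiable sets of instances, and
Section~\ref{abstraction} abstracts them to propositional clauses.
Section~\ref{soqe} constructs the gadgets and the Horn clauses.
Section~\ref{checking} proves the classification and applies it to graph
classes. Section~\ref{conclusions} concludes.

\section{Motivation}\label{motivation}

{\bf Skeletons.}
The graph classes of \cite{PMS} are given by inclusion, exclusion and
transfer axioms:
\[
\pi^i(u,v)\,\|\,E(u,v),\quad \pi^e(u,v)\,\|\,\neg E(u,v),\quad
\pi^t(u,w,v)\,\|\,\neg E(u,v)\vee E(u,w).
\]
Here $\phi\,\|\,C$ stands for the universal closure of $\phi\to C$. The
constraints change from class to class, while the clauses about $E$ stay
the same. It is therefore useful to eliminate $E$ once for all constraints.

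Let $\ov P$ be a finite set of predicate symbols with arities between $1$
and $k$. A \emph{skeleton} is a finite set
$S=\{C_1(\ov x_1),\dots,C_n(\ov x_n)\}$ of non-empty clauses whose atoms
consist of a symbol of $\ov P$ applied to variables. With new predicate
symbols $\ov R=R_1,\dots,R_n$, put
\[ N_S=\{R_i(\ov x_i)\,\|\,C_i(\ov x_i)\mid 1\le i\le n\}. \]
Particular constraints, in a model of any background theory, are obtained
by interpreting $R_i$ as $\phi_i$. Variables of $\phi_i$ which do not occur
in $C_i$ are quantified existentially.

An \emph{instance} is a clause $C_i(\ov a)$, where $\ov a$ is a tuple of
elements, not necessarily distinct. We treat instances as propositional
clauses. An $\ov R$-structure $\A$ satisfies $\exists\ov P\,N_S$ iff
$F_\A=\{C_i(\ov a)\mid \A\models R_i(\ov a)\}$ is satisfiable. We write
$\SAT(S)$ for the problem of deciding this for finite $\A$.

\begin{defi}
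A \emph{Horn scheme} for $S$ is a finite set $H$ of clauses
\[ \varphi(\ov x)\wedge\mu_1(\ov y_1)\wedge\dots\wedge\mu_r(\ov y_r)\to h \]
such that an $\ov R$-structure satisfies $\exists\ov P\,N_S$ iff it can be
expanded to a model of $H$. Here $\varphi$ is a first-order formula over
$\ov R$ and equality, the $\mu$'s are new predicate symbols, and $h$ is
an atom $\mu(\ov z)$ or $\bot$. The scheme is \emph{linear} if always
$r\le1$, and \emph{positive} if every $\varphi$ is a conjunction of
$\ov R$-atoms.
\end{defi}
The construction in \cite{PMS} produces positive schemes.

\medskip\noindent{\bf Simulating propositional clauses.}
The obstacles to a simple scheme will be encodings of propositional
logic. Let $\At(V)$ be the set of $\ov P$-atoms with arguments in $V$. An
\emph{assignment on $V$} gives truth values to $\At(V)$.

\begin{defi}
A \emph{switch} consists of disjoint sets $J$ and $Y\neq\emptyset$ with
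$|J\cup Y|\le k$, a propositional formula $\theta$ over $\At(J\cup Y)$,
and assignments $\eta_0\not\models\theta$ and $\eta_1\models\theta$ on
$J\cup Y$ which agree on $\At(J)$.

Let $D$ be a propositional clause with $r\geq1$ literals on distinct
variables. Let $Y_1,\dots,Y_r$ be disjoint copies of $Y$, and
$X=J\cup Y_1\cup\dots\cup Y_r$. A \emph{gadget} for $D$ is a finite set
$G$ of instances, over $X$ and further elements, such that:
\begin{itemize}
\item[(G1)] In every model of $G$, the values of $\theta$ on
$J\cup Y_1,\dots,J\cup Y_r$ satisfy $D$.
\item[(G2)] If $(b_1,\dots,b_r)$ satisfies $D$, then every assignment on
$X$ which is a copy of $\eta_{b_i}$ on each $J\cup Y_i$ extends to a model
of $G$.
\end{itemize}
$S$ \emph{simulates} $(p,q)$ if one switch has gadgets for all such $D$
with at most $p$ positive and at most $q$ negative literals. The
\emph{type} of $S$ is the number of pairs among $(1,1)$, $(1,2)$, $(3,3)$
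which it simulates.
\end{defi}
Simulating one of these three pairs implies simulating the earlier ones.
Negating $\theta$ and exchanging $\eta_0,\eta_1$ shows that $S$ simulates
$(1,2)$ iff it simulates $(2,1)$. Our task is to prove that there are no
other obstacles.

\section{Ground instances and local maps}\label{prelim}

{\bf Notation.}
We fix $S$. Let $w$ be the largest number of literals in a clause of $S$,
let $[j]=\{1,\dots,j\}$, and let $m=|\At([k])|$. The \emph{support} of an
atom or literal is the set of its arguments. Its \emph{level} is the size
of its support. For a set $F$ of instances, $F^{>j}$ is obtained by deleting
all literals of level at most $j$ from its clauses, and similarly for a
single clause. ``Ordered'' means linearly ordered. The order is only a tool
in the proofs and does not appear in the schemes.

\subsection{Local maps}

We identify assignments on $V$ with $\ov P$-structures on $V$. The
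following form of Ramsey's theorem is obtained by applying the cited
result once for every isomorphism type of size at most $k$.

\begin{thm}[\cite{AH,NR}]\label{ramsey}
For every finite ordered $\ov P$-structure $B$ and every $r$ there is a
finite ordered $\ov P$-structure $B^*$ with the following property. If the
subsets of $B^*$ of size at most $k$ are coloured with $r$ colours, then
$B^*$ has an induced copy of $B$ in which isomorphic subsets have the same
colour.
\end{thm}

A \emph{local map} $e$ sends each assignment on a finite ordered set to an
assignment on the same set, and commutes with restrictions to subsets and
with order isomorphisms. Thus the value of an atom in $e(\alpha)$ depends
only on the restriction of $\alpha$ to the support of the atom. It follows
that the local maps form a finite monoid. They also act on partial
assignments which give values to just the atoms of level at most $j$.

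Let $l$ be a literal with support $\rho$. A \emph{pin} for $l$ at $\alpha$
is a finite set of instances which entails $\neg l$ and has a model
agreeing with $\alpha$ on $\At(\rho)$. The elements of a pin outside $\rho$
can be renamed to new ones.

\begin{lem}\label{local}
There is a local map $e$ with $e\circ e=e$ such that, for every assignment
$\alpha$ on a finite ordered set $V$ and every instance $C$ over $V$:
\begin{itemize}
\item[(1)] If $C$ is true in $\alpha$, then it is true in $e(\alpha)$.
\item[(2)] If $C$ is false in $e(\alpha)$, then every literal of $C$ has a
pin at $e(\alpha)$.
\end{itemize}
\end{lem}
{\em Proof:}
Let $v\ge k$ bound the number of variables in a clause of $S$. Let $B$
contain a copy of every ordered structure with at most $v$ elements, and
take $B^*$ from Theorem~\ref{ramsey} with $r=2^m$. Extend the set of
instances true in $B^*$ to a maximal satisfiable set $M$ of instances over
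the elements of $B^*$. Let $\lambda$ be a model of $M$. If an instance $C$
is false in $\lambda$, then $M\cup\{C\}$ is unsatisfiable by maximality. So
$M$ is a pin at $\lambda$ for every literal of $C$.

Colour each subset of size at most $k$ by the restriction of $\lambda$ to
it, with the elements numbered in increasing order. Take the copy of $B$
given by Theorem~\ref{ramsey}. To define $e_0(\alpha)$ on an atom with
support $\rho$, embed the restriction of $\alpha$ to $\rho$ into this copy
and read off the value in $\lambda$. The value is independent of the
embedding, so $e_0$ is a local map.

On a set of at most $v$ elements, $e_0(\alpha)$ is a copy of a restriction
of $\lambda$, along an embedding of $\alpha$ into $B^*$. Hence $e_0$
satisfies (1) and (2). Every positive power of $e_0$ does so too, and one of
these powers is idempotent. \QED

\subsection{Blocks}

We fix $e$ as in Lemma~\ref{local}.

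\begin{defi}
Let $0\le j\le k$, and let $V$ be a finite ordered set. A
\emph{$j$-state} on $V$ is an assignment $\alpha$ to the atoms of level at
most $j$ with $e(\alpha)=\alpha$. A \emph{$j$-block} on $V$ is a pair
$(F,\alpha)$, where $\alpha$ is a $j$-state and $F$ is an inclusion-minimal
set of instances over $V$ that has no model extending $\alpha$.
\end{defi}
A $k$-block contains a single instance. The $0$-blocks are the minimally
unsatisfiable sets of instances. The next lemma shows that eliminating the
atoms of higher level from a block leaves exactly one clause.

\begin{lem}\label{block}
Let $(F,\alpha)$ be a $j$-block, and let $L$ be the set of literals of
level at most $j$ occurring in $F$.
\begin{itemize}
\item[(1)] Every literal of $L$ is false in $\alpha$ and has a pin at
$\alpha$.
\item[(2)] An assignment to the atoms of level at most $j$ extends to a
model of $F$ iff it satisfies some literal of $L$.
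\end{itemize}
\end{lem}
{\em Proof:}
(1) For $C\in F$, minimality gives a model $\alpha_C$ of $F\setminus\{C\}$
extending $\alpha$. Then $e(\alpha_C)$ is also a model of
$F\setminus\{C\}$ extending $\alpha$. So it falsifies $C$, and
Lemma~\ref{local}(2) applies.

(2) By (1), $F^{>j}$ is unsatisfiable, which proves ``only if''. Also by
(1), $\alpha_C$ satisfies $(F\setminus\{C\})^{>j}$. An assignment which
satisfies a literal of $L$ occurring in $C$ can therefore be completed with
the values of $\alpha_C$ on the levels above $j$. \QED

\section{Propositional abstraction and trees}\label{abstraction}

In this section we fix a level $j$ with $1\le j\le k$.

A \emph{port} of a $j$-block $(F,\alpha)$ is a $j$-element set $\sigma$
which is the support of some literal in $F$. Its \emph{label} is the pair
$(\beta,U)$, transported to $[j]$ in increasing order, where $\beta$ is the
restriction of $\alpha$ to the atoms over $\sigma$ of level below $j$, and
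$U$ is the disjunction of all literals in $F$ with support $\sigma$. We
call $U$ the \emph{clause of the port}. Let $\Sigma_j$ be the set of labels
of ports of all $j$-blocks. By Lemma~\ref{block}(1), $U$ contains no
complementary literals, so $|\Sigma_j|\le3^m$.

A \emph{clash} is a set $\{(\beta,U_1),\dots,(\beta,U_r)\}\subseteq\Sigma_j$,
with a common $\beta$, such that $\{U_1,\dots,U_r\}$ is minimally
unsatisfiable. For each member $c=(\beta,U_i)$ it has one port, with clause
$U_i$ and with the negative label $\ov c$. We put $\ov{\ov c}=c$. The
$j$-blocks and the clashes are called \emph{nodes}.

\begin{defi}
A \emph{tree} of level $j$ is a finite tree whose vertices are copies of
nodes. Each edge joins a port labelled $c$ to a port labelled $\ov c$, for
some $c$, and no port is used twice. Unused ports are \emph{open}. The tree
is a \emph{$(p,q)$-tree} if, for some $c\in\Sigma_j$, it has at least $p$
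open ports labelled $c$ and at least $q$ open ports labelled $\ov c$.
\end{defi}
Joining two copies of a $(2,2)$-tree by one edge between ports labelled $c$
and $\ov c$ gives a $(3,3)$-tree.

\medskip\noindent{\bf The abstraction.}
Let $(F,\beta)$ be a $(j-1)$-block on $V$. For a $j$-element set
$\sigma\subseteq V$, let $\beta_\sigma$ be the restriction of $\beta$ to
$\sigma$, transported to $[j]$. We introduce a propositional variable
$[\sigma,c]$ for every $c=(\beta_\sigma,U)\in\Sigma_j$. Its \emph{meaning}
is the copy of $U$ on $\sigma$. The \emph{abstraction} $\Phi$ of
$(F,\beta)$ consists of the following clauses.
\begin{itemize}
\item For every $j$-block $(F',\alpha)$ on $V$ with $F'\subseteq F$ and
$\alpha$ extending $\beta$: the disjunction of all $[\sigma,c]$ where
$\sigma$ is a port of this block and $c$ is its label.
\item For every $\sigma$ and every clash $Q$ whose common first component
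is $\beta_\sigma$: the clause $\bigvee_{c\in Q}\neg[\sigma,c]$.
\end{itemize}
We label the literal $[\sigma,c]$ by $c$ and its negation by $\ov c$. The
literals of each clause then correspond bijectively to the ports of a node,
with the same labels.

\begin{lem}\label{unsat}
The abstraction $\Phi$ is unsatisfiable.
\end{lem}
{\em Proof:}
Suppose that $\Phi$ has a model. For each $\sigma$, the labels $c$ with
$[\sigma,c]$ true contain no clash, so the meanings of these variables are
jointly satisfiable. Different sets $\sigma$ support different atoms. Hence
$\beta$ has an extension $\alpha_0$ to level $j$ which satisfies the
meanings of all true variables.

Now $\alpha=e(\alpha_0)$ is a $j$-state extending $\beta$, so there is a
$j$-block $(F',\alpha)$ with $F'\subseteq F$. Its clause in $\Phi$ contains
a true variable. By Lemma~\ref{block}(2), $\alpha_0$ extends to a model of
$F'$. Applying $e$ gives a model of $F'$ extending $\alpha$, a
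contradiction. \QED

\begin{lem}\label{weights}
If there is no $(2,2)$-tree of level $j$, then labels can be given weights
$\gamma(x)\in[0,1]$ with $\gamma(\ov x)=1-\gamma(x)$ such that the total
weight $\gamma(\nu)$ of the ports of any node $\nu$ is at most $1$.
\end{lem}
{\em Proof:}
Suppose not. Since $[0,1]^{\Sigma_j}$ is compact, finitely many of the
inequalities $\gamma(\nu)\le1$ are already inconsistent. By linear
programming duality there are integers $y_\nu\ge0$ such that
$\sum_\nu y_\nu\gamma(\nu)>\sum_\nu y_\nu$ for every choice of weights.

Take $y_\nu$ copies of each node $\nu$, and let $n_x$ be the total number
of ports labelled $x$. Giving weight $1$ to the less frequent label of each
pair $c,\ov c$ shows that
\[ \textstyle\sum_{c\in\Sigma_j}\min(n_c,n_{\ov c})>\sum_\nu y_\nu . \]
So we can match complementary ports to obtain a multigraph with more edges
than vertices. Some component also has more edges than vertices, and a
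spanning tree of it omits at least two edges. This tree has four distinct
open ports, labelled $c,\ov c,d,\ov d$. Joining port $d$ of one copy to port
$\ov d$ of a second copy gives a $(2,2)$-tree. \QED

\noindent{\bf Propagation.}
For a set $Z$ of literals, let $\Phi[Z]$ consist of the members of $Z$ as
unit clauses, and of all clauses with at most two literals that arise from
a clause of $\Phi$ by deleting zero or more literals whose complements are
in $Z$. Put $Z_0=\emptyset$. As long as $\Phi[Z_t]$ is satisfiable, let
$Z_{t+1}$ be the set of literals it entails. If $\Phi[Z_t]$ is
unsatisfiable, we say that $\Phi$ is \emph{refuted in round $t$}.

\begin{lem}\label{rounds}
Let $\Phi$ be the abstraction of a $(j-1)$-block. All trees below are of
level $j$.
\begin{itemize}
\item[(1)] If there is no $(2,2)$-tree, then $\Phi$ is refuted in some
round.
\item[(2)] If there is no $(1,2)$-tree and no $(2,1)$-tree, then $\Phi$ is
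refuted in a round $t\le|\Sigma_j|$.
\item[(3)] If there is no $(1,1)$-tree and the clauses of $\Phi$ have at
most $b$ literals, then $\Phi$ has an unsatisfiable subset of size at most
$(b+1)^{|\Sigma_j|}$.
\end{itemize}
\end{lem}
{\em Proof:}
(1) Otherwise the sets $Z_t$ increase to a set $Z$ such that $\Phi[Z]$ is
satisfiable and entails only literals in $Z$. Make the literals in $Z$
true. On the remaining variables, use the weights of Lemma~\ref{weights}:
make every literal of weight below $\frac12$ true, and give the variables
of weight $\frac12$ their values in a fixed model of $\Phi[Z]$.

Take a clause of $\Phi$ with no literal in $Z$, and delete the literals
whose complements are in $Z$. At least two literals remain, by the choice
of $Z$. If one of them has weight below $\frac12$, it is true. Otherwise
exactly two remain, both of weight $\frac12$. They form a clause of
$\Phi[Z]$, so one of them is true. Thus $\Phi$ is satisfied, contrary to
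Lemma~\ref{unsat}.

\smallskip\noindent
(2) Draw an arc $x\to y$ between labels if some node has two distinct ports
labelled $\ov x$ and $y$. Then $x\to y$ implies $\ov y\to\ov x$. Joining
the nodes along a non-empty directed walk from $x$ to $y$ gives a tree with
distinct open ports labelled $\ov x$ and $y$.

As long as $\Phi$ has not been refuted, we maintain a set $\Lambda_t$ of
labels, closed under complement, and an unsatisfiable clause set $\Phi_t$
whose literals have labels in $\Lambda_t$. Each clause of $\Phi_t$ arises
from a clause of $\Phi$ by deleting literals whose complements are in
$Z_t$. We start with all labels and $\Phi_0=\Phi$.

Let $K$ be a strongly connected component of the digraph induced on
$\Lambda_t$ with no arc to the rest of $\Lambda_t$. Then $\ov K$ is a
component too. Let $\Psi$ be the set of clauses of $\Phi_t$ containing a
literal with a label $\ov x$, where $x\in K$. All other literals of such a
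clause have labels in $K$. There is at most one other literal: from two of
them we could follow walks back to $x$ and obtain a tree with open ports
labelled $\ov x,x,x$. Hence $\Psi\subseteq\Phi[Z_t]$. If $\Phi$ is not
refuted in round $t$, then $\Psi$ is satisfiable, and there are two cases.
\begin{description}
\item[Case $K=\ov K$.] Then $\Psi$ shares no variable with the rest of
$\Phi_t$. We put $\Phi_{t+1}=\Phi_t\setminus\Psi$.
\item[Case $K\cap\ov K=\emptyset$.] The clauses of $\Psi$ have the form
$\neg l$ or $\neg l\vee l'$, with $l,l'$ labelled in $K$. Make each literal
$l$ labelled in $K$ true, unless $\Psi\models\neg l$, in which case make it
false. This satisfies $\Psi$. Let $\Phi_{t+1}$ be the result of simplifying
$\Phi_t$ with these values. The surviving clauses lose only literals $l$
with $\neg l\in Z_{t+1}$.
\end{description}
In both cases $\Phi_{t+1}$ is unsatisfiable, and we put
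$\Lambda_{t+1}=\Lambda_t\setminus(K\cup\ov K)$. After at most $|\Sigma_j|$
steps no label is left. Then $\Phi_t$ contains the empty clause, and so
does $\Phi[Z_t]$.

\smallskip\noindent
(3) Now the digraph has no cycle and no loop. In the construction above,
$K$ is a single label and $\Psi$ consists of unit clauses with one common
label. So $\Psi$ is satisfiable, and we can apply the second case until no
label is left. Each clause of $\Phi_{t+1}$ follows from one clause and at
most $b$ unit clauses of $\Phi_t$. Hence the empty clause follows from at
most $(b+1)^{|\Sigma_j|}$ clauses of $\Phi$. \QED

\section{Second-order quantifier elimination}\label{soqe}

\subsection{Case 1: A tree exists}

We first turn trees into gadgets. The difficulty is that atoms cannot be
copied independently. Two sets of instances which share some elements also
share all atoms over these elements.

\begin{thm}\label{gadget}
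Let $p,q\ge1$. If there is a $(p,q)$-tree of some level $j$, then $S$
simulates $(p,q)$.
\end{thm}
{\em Proof:}
Let $T$ be a $(p,q)$-tree for the label $c=(\beta,U)$.

\smallskip\noindent{\bf Step 1: Gluing.}
In any tree of level $j$, give each block its ordered set and each clash a
copy of $[j]$, all disjoint. The \emph{seat} of a port of a block is the
port itself. The seat of a clash, and of each of its ports, is its copy of
$[j]$. For every edge, identify the two seats in increasing order.

Since we glue along a tree, no two elements of one node are identified,
and an element common to two nodes lies in the seats of all edges between
them. Different ports of a block have different seats. Therefore:
\begin{itemize}
\item[(T1)] The nodes agree on the values of shared atoms of level below
$j$. Here a block uses its state and a clash uses the common first
component of its labels.
\item[(T2)] The support of an atom of level above $j$ lies in at most one
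node.
\item[(T3)] A $j$-element set lying in two nodes is the seat of exactly one
clash, and lies only in this clash and its neighbours. The seat of an open
port of a block lies in no other node.
\end{itemize}

\noindent{\bf Step 2: Wires.}
A \emph{wire} is a tree which is a path, with an open port $\ov c$ of its
first node as \emph{input} and an open port $c$ of its last node as
\emph{output}. A wire $W$ defines a partial map $f_W$ on $[j]$: we put
$f_W(i)=i'$ if the $i$-th element of the input seat is the $i'$-th element
of the output seat. This map is strictly increasing, and by (T3) it is not
total. Concatenating wires composes their maps.

The tree $T$ contains a wire. Among all wires choose $W$ such that $f_W$
has a domain of least size. Replacing $W$ by a power, we may assume that
$f_W$ is idempotent. It is then the identity on a set $J\subsetneq[j]$. Put
$Y=[j]\setminus J$.

For any wire $W'$, the map of the concatenation $WW'W$ has its domain and
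image in $J$. By minimality both equal $J$. As the map is increasing, it is
the identity on $J$.

\smallskip\noindent{\bf Step 3: Terminals.}
Attach a copy of $W$ to each of $p$ open ports $c$ and $q$ open ports
$\ov c$ of $T$. Call the free ends of these copies the positive and the
negative \emph{terminals}, respectively. The path from a negative to a
positive terminal has the form $WW'W$. Since $p,q\ge1$, the seats of all
terminals have the same elements at the positions in $J$. We identify these
elements with $J$.

Let $Y_i$ be the rest of the seat of terminal $i$. Its elements do not
reach the other end of that copy of $W$, so they lie only in nodes of that
copy. Thus the sets $Y_i$ are disjoint, and no node meets two of them.

The first node of $W$ is a clash. Let $U,U',U_3,\dots,U_r$ be its clauses,
where $U'$ belongs to the edge to the second node. By minimal
unsatisfiability, $\beta$ has extensions $\eta_0,\eta_1$ to assignments on
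$[j]$ with
\[ \eta_1\models U\wedge U_3\wedge\dots\wedge U_r,\qquad
   \eta_0\models \neg U\wedge U'\wedge U_3\wedge\dots\wedge U_r. \]
Our switch consists of $J$, $Y$, $\theta=U$, $\eta_0$ and $\eta_1$.

\smallskip\noindent{\bf Step 4: The gadget.}
Given a clause $D$, choose for each literal its own terminal of the same
sign, and call these terminals \emph{active}. To every other open port
$\ov d$ of a clash, attach a new block along a port labelled $d$. Such a
block exists because $d\in\Sigma_j$. It is still true that no node meets
two sets $Y_i$.

Let $G$ contain the instances of all blocks of this tree. For each block
$(F,\alpha)$ we also add pins at $\alpha$, given by Lemma~\ref{block}(1),
for the following literals of $F$: those of level below $j$, and those
whose support is an open port that is not active. Each pin uses its own new
elements outside the support of its literal.

\smallskip\noindent{\bf Step 5: Property (G1).}
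Suppose that a model of $G$ makes $U$ false at all active positive
terminals and true at all active negative ones. By Lemma~\ref{block}(2) and
the pins, every block has a port with a true clause, and this port is not
open. Every clash has a port with a false clause, and this port is not open
either. So each node selects an incident edge, and no edge is selected from
both ends. This is impossible, because a tree has fewer edges than nodes.

\smallskip\noindent{\bf Step 6: Property (G2).}
Let $(b_i)$ satisfy $D$, and choose as root an active terminal whose
literal is true. The \emph{exit} of a node is its port in the direction of
the root; for the node carrying the root it is the root itself. Assign the
atoms of level below $j$ in the nodes as in (T1). On level $j$ use:
\begin{itemize}
\item $\eta_{b_i}$ on the seat of the active terminal $i$;
\item on the seat of a clash without an active terminal, a model of all its
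clauses except that of its exit;
\item the state of the block on every remaining $j$-element subset of a
block.
\end{itemize}
By (T3) this is well defined.

We claim that the clause of the exit of every block is true. This is clear
if the exit is the root or leads to a clash without an active terminal.
Otherwise it leads to the clash carrying an active negative terminal $i$.
There $U_3,\dots,U_r$ are true for both values of $b_i$. The neighbours
along these ports are leaves added in Step~4, and they carry no terminal.
So the neighbour along $U'$ has its exit at this clash only if $i$ is the
root. In that case $b_i=0$ and $U'$ is true, which proves the claim.

By Lemma~\ref{block}(2) and (T2), the atoms of higher level can now be
assigned so that all blocks are satisfied. On the support of a pinned
literal our assignment agrees with the state of its block, so it extends to
each pin. Finally, consider an atom over $J$ and the active sets $Y_i$. If
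it lies within one $J\cup Y_i$, it has the value prescribed by
$\eta_{b_i}$. Otherwise it lies in no node and does not occur in $G$, so
its value can be arbitrary. \QED

\subsection{Case 2: No tree exists}\label{notree}

A \emph{derivation} from a set $\Gamma$ of propositional formulae is a
sequence of formulae, called \emph{lines}, each entailed by at most two
formulae which are earlier lines or members of $\Gamma$. It is
\emph{linear} if each line is entailed by its predecessor (if any) and at
most one member of $\Gamma$. Its \emph{width} is the largest number of
distinct atoms in a line. A \emph{refutation} is a derivation of $\bot$. We
use two simple facts.

\smallskip\noindent{\em Composition.}
Suppose that each member of $\Delta$ is derivable from $\Gamma$ in width
$s$, and that $\psi$ is derivable from $\Gamma\cup\Delta$ in width $s'$.
Then $\psi$ is derivable from $\Gamma$ in width $\max(s,s')$. If all these
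derivations are linear, then $\psi$ has a linear derivation of width
$s+s'$: whenever a member of $\Delta$ is needed, insert its derivation with
the current line as an extra conjunct.

\smallskip\noindent{\em Short clauses.}
Suppose that a set $\Psi$ of clauses with at most two literals entails $l$,
which is a literal or $\bot$. Then $l$ has a linear derivation of width at
most $3$. This is trivial if $\Psi$ contains the empty clause. Otherwise the
implication graph of $\Psi\wedge\neg l$ has paths from some $y$ to $\neg y$
and back \cite{APT}. Use the lines $l\vee\neg y\vee z$ with $z$ running
along the first path, and then $l\vee(\neg y\wedge z)$ with $z$ running
along the second.

\begin{thm}\label{upper}
Let $F$ be a minimally unsatisfiable set of instances of $S$.
\begin{itemize}
\item[(1)] If $S$ has type at most $2$, then $F$ has a refutation of width
at most $\max(w,m)+2km$.
\item[(2)] If $S$ has type at most $1$, then $F$ has a linear refutation
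whose width is bounded by a computable function of $S$.
\item[(3)] If $S$ has type $0$, then $|F|$ is bounded by a computable
function of $S$.
\end{itemize}
\end{thm}
{\em Proof:}
By Theorem~\ref{gadget}, the hypothesis of each part implies the hypothesis
of the same part of Lemma~\ref{rounds}, at every level.

For (1) and (2) we show, by downward induction on $j$, that for every
$j$-block $(F,\alpha)$ the set $F^{>j}$ has a refutation of width at most
some $s_j$. In (2) the refutation is to be linear. The case $j=0$ is the
assertion. For $j=k$ the set consists of the empty clause, so $s_k=0$.

Let $(F,\beta)$ be a $(j-1)$-block with abstraction $\Phi$, and put
$H=F^{>j-1}$. We replace each variable of $\Phi$ by its meaning, which has
at most $m$ atoms. We show that every clause $\chi\in\Phi[Z]$ can then be
derived from $H\cup Z$. This is trivial for members of $Z$.
\begin{itemize}
\item Suppose that $\chi$ comes from a clash at $\sigma$. The full clause
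becomes a tautology. So $\chi$ follows from members of $Z$ over
$\At(\sigma)$. Collecting them one by one gives a linear derivation of
width at most $m$.
\item Suppose that $\chi$ comes from a block $(F',\alpha)$, and let
$C\in F'$. Each literal of level $j$ in $C$ belongs to the clause of a
port. So it entails $\chi$, or is contradicted by a member of $Z$. Starting
from $C^{>j-1}\in H$, we therefore obtain $C^{>j}\vee\chi$ by a linear
derivation of width at most $w+2m$. Now add the disjunct $\chi$ to every
line of the refutation of $(F')^{>j}$. This derives $\chi$ from the formulae
$C^{>j}\vee\chi$ in width at most $s_j+2m$, and preserves linearity.
\end{itemize}
By the fact about short clauses, every member of $Z_{t+1}$ has a linear
derivation from $\Phi[Z_t]$ of width at most $3m$. The same holds for
$\bot$ if $\Phi$ is refuted in round $t$.

In (1), Lemma~\ref{rounds}(1) and composition allow us to take
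$s_{j-1}=\max(s_j,w,m)+2m$, however many rounds there are. This gives the
stated bound. In (2) the widths add up, but by Lemma~\ref{rounds}(2) there
are at most $3^m+1$ rounds. So we can take $s_{j-1}=(3^m+1)(s_j+w+7m)$.

For (3) we bound the number of instances in a $j$-block by some $n_j$,
starting with $n_k=1$. The clauses in the abstraction of a $(j-1)$-block
$(F,\beta)$ have at most $b=\max(wn_j,3^m)$ literals. Take the unsatisfiable
subset given by Lemma~\ref{rounds}(3). Choose one block for each of its
clauses of the first kind, and let $F^*\subseteq F$ be their union. A model
of $F^*$ extending $\beta$ would satisfy this subset through the meanings
of the variables, by Lemma~\ref{block}. So there is no such model, and
$F=F^*$ by minimality. We can take $n_{j-1}=n_j(b+1)^{3^m}$. \QED

\noindent{\bf From derivations to Horn clauses.}
Fix $s$. Up to equivalence and renaming, there are finitely many
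propositional combinations $\psi(\ov z)$ of at most $s$ atoms with
predicates in $\ov P$ and variables as arguments. For each, introduce a
predicate $\mu_\psi(\ov z)$. Let $CH^s_S$ consist of $\mu_\bot\to\bot$ and,
up to renaming, all Horn clauses such that:
\begin{itemize}
\item the head is a $\mu$-atom, and the body has at most two atoms, each a
$\mu$-atom or an $\ov R$-atom;
\item the clause becomes a propositional tautology when each
$\mu_\psi(\ov x)$ is replaced by $\psi(\ov x)$ and each $R_i(\ov x)$ by
$C_i(\ov x)$.
\end{itemize}
Let $LH^s_S$ be the set of linear clauses in $CH^s_S$.

\begin{lem}\label{scheme}
If every minimally unsatisfiable set of instances has a refutation of width
at most $s$, then $CH^s_S$ is a positive Horn scheme for $S$. If the
refutations can be chosen linear, then so is $LH^s_S$.
\end{lem}
{\em Proof:}
Given a model of $F_\A$, interpret each $\mu_\psi$ by $\psi$. This
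satisfies all clauses. If $F_\A$ is unsatisfiable, then by compactness it
has a finite minimally unsatisfiable subset. Each step of its refutation is
a ground instance of one of the Horn clauses, as one sees by replacing
distinct elements by distinct variables. So $\mu_\bot$ is derived over
$\A$. \QED

\section{Checking the type of a skeleton}\label{checking}

Let $(p,q)$-SAT be satisfiability for sets of non-empty clauses with at
most $p$ positive and $q$ negative literals, on distinct variables. We
regard a clause set as a finite structure on its variables, with one
relation for each pattern of signs. Horn schemes for this problem are
defined as before.

\begin{lem}\label{known}
On finite structures, the following hold.
\begin{itemize}
\item[(1)] $(1,1)$-SAT is {\sf NL}-hard and not first-order definable.
\item[(2)] $(1,2)$-SAT is {\sf P}-hard and has no linear Horn scheme.
\item[(3)] $(3,3)$-SAT is {\sf NP}-hard and not definable in fixpoint logic
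with counting.
\end{itemize}
\end{lem}
{\em Proof:}
The three problems contain directed non-reachability, Horn-3-SAT and 3-SAT,
whose hardness is classical. Reachability is not first-order definable
\cite{Libkin}. Solvability of linear equations modulo 2, with at most three
variables each, is not definable in fixpoint logic with counting
\cite{ABD}. Writing the equations as clauses gives (3). For linear Datalog,
the inexpressibility in (2) is due to \cite{AC}. Since we allow first-order
constraints, we give a proof in Appendix~\ref{app}. \QED

\begin{thm}\label{main}
Let $S$ be a skeleton.
\begin{itemize}
\item[(0)] If $S$ has type $0$, then $\exists\ov P\,N_S$ is equivalent to a
universal first-order sentence, and $\SAT(S)$ is in ${\sf AC}^0$.
\item[(1)] If $S$ has type $1$, then it has a positive linear Horn scheme,
$\exists\ov P\,N_S$ is not first-order definable, and $\SAT(S)$ is
{\sf NL}-complete.
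\item[(2)] If $S$ has type $2$, then it has a positive Horn scheme but no
linear Horn scheme, and $\SAT(S)$ is {\sf P}-complete.
\item[(3)] If $S$ has type $3$, then it has no Horn scheme,
$\exists\ov P\,N_S$ is not definable in fixpoint logic with counting, and
$\SAT(S)$ is {\sf NP}-complete.
\end{itemize}
The descriptions are correct on all structures, and the negative statements
hold already on finite ones. Completeness is under logspace reductions.
\end{thm}
{\em Proof:}
For type $0$, let $n_0$ be the bound in Theorem~\ref{upper}(3). Take the
conjunction of the universal closures of
$\neg(R_{i_1}(\ov y_1)\wedge\dots\wedge R_{i_r}(\ov y_r))$, for all
propositionally unsatisfiable sets
$\{C_{i_1}(\ov y_1),\dots,C_{i_r}(\ov y_r)\}$ with $r\le n_0$. There are
finitely many up to renaming. By compactness the conjunction is equivalent
to $\exists\ov P\,N_S$.

For types $1$ and $2$ the schemes are given by Theorem~\ref{upper} and
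Lemma~\ref{scheme}. A fixed scheme can be evaluated in polynomial time. For
a linear scheme this is a non-reachability problem, which lies in {\sf NL}.
Clearly $\SAT(S)$ is always in {\sf NP}.

For the lower bounds, suppose that $S$ simulates $(p,q)$, and let $\Psi$ be
an input of $(p,q)$-SAT. Take one copy of $J$, one copy $Y_z$ of $Y$ for
each variable $z$, and one gadget for each clause, with its own additional
elements. Call the resulting set of instances $F_\Psi$. By (G1), a model of
$F_\Psi$ gives a model of $\Psi$. Conversely, let $b$ be a model of $\Psi$.
Put $\eta_{b(z)}$ on each $J\cup Y_z$, and assign the other atoms over
$J\cup\bigcup_zY_z$ arbitrarily. By (G2) this extends to each gadget, and
the extensions concern disjoint sets of atoms. So $\Psi$ and $F_\Psi$ are
equisatisfiable.

The reduction is a first-order interpretation. There are finitely many
kinds of elements, and those of each kind are indexed by the empty tuple,
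by the variables, or by the tuples of one relation of $\Psi$. So a
definition of $\SAT(S)$ in first-order logic or in fixpoint logic with
counting yields one of $(p,q)$-SAT. Likewise, a Horn scheme for $S$ yields
one for $(p,q)$-SAT: split predicates and clauses according to the kinds of
their arguments, replace variables by index tuples, and translate the
constraints. This preserves linearity.

All lower bounds now follow from Lemma~\ref{known}. For (3), note that the
least model of a Horn scheme is definable in fixpoint logic. \QED

\begin{cor}\label{universal}
If $S$ has any Horn scheme, then $CH^s_S$ with $s=\max(w,m)+2km$ is one.
\end{cor}
{\em Proof:} By Theorem~\ref{main} the type is at most $2$. Apply
Theorem~\ref{upper}(1) and Lemma~\ref{scheme}. \QED

\begin{thm}\label{decidable}
For every fixed $\ov P$, the type of a skeleton over $\ov P$ is computable.
If it is at most $2$, so is the description in Theorem~\ref{main}.
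\end{thm}
{\em Proof:}
We use the following theorem of \cite{BPT}. Fix an ordered, homogeneous,
finitely bounded Ramsey structure with a finite relational signature. Given
quantifier-free definitions of relations $Q_0,\dots,Q_n$ in it, one can
decide whether $Q_0$ has a primitive positive definition from
$Q_1,\dots,Q_n$. By \cite{AH,NR} this applies to the countable homogeneous
ordered structure $\mathcal U$ which contains all finite ordered
$\ov P$-structures. As $Q_1,\dots,Q_n$ we take the relations defined by
$C_1,\dots,C_n$.

There are finitely many switches up to renaming, and the sets $X$ needed
for the type have at most $6k$ elements. Conditions (G1) and (G2) depend
only on the set of assignments on $X$ which extend to a model of $G$. So it
suffices to list the non-empty sets of this form.

Read $G$ as a primitive positive formula with free variables $X$. A tuple
of distinct elements of $\mathcal U$ satisfies it iff the assignment induced
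by the tuple extends to a model of $G$. In one direction, pull back the
relations of $\mathcal U$ along the witnesses. In the other, embed a model
of $G$ into $\mathcal U$ over the tuple. Conversely, after eliminating
equations, every primitive positive formula satisfied by a tuple of
distinct elements comes from some $G$. There are finitely many
quantifier-free definable relations of arity at most $6k$. Testing each of
them yields the required list.

The descriptions are computable because the bounds in Theorem~\ref{upper}
are. \QED

\subsection{Application: Graph classes}

\begin{ex}
{\em The skeleton of the inclusion, exclusion and transfer axioms simulates
$(1,1)$, with $J=\{u\}$, $Y=\{v\}$ and $\theta=E(u,v)$. The symmetric
subgraph and supergraph transformations of \cite{PMS} add unit clauses and,
respectively,
\[ C^-=\neg E(x,y)\vee\neg E(y,x)\qquad\text{or}\qquad
   C^+=E(x,y)\vee E(y,x). \]
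All instances have at most two literals, so $LH^3_S$ is a linear scheme.
These skeletons have type $1$.}\QEX
\end{ex}

\begin{ex}
{\em Let $S$ consist of $C^-$, $C^+$ and the transitivity clause
$\neg E(x,y)\vee\neg E(y,z)\vee E(x,z)$. A linear order satisfies every
instance with at least two elements, whatever the values of the atoms
$E(a,a)$. So the only minimally unsatisfiable sets are
$\{E(a,a),\neg E(a,a)\}$, and $S$ has type $0$.

Adding the inclusion clause $E(x,y)$ raises the type to $3$. To see this,
take $J=\emptyset$, $Y=\{a,b\}$ and $\theta=E(a,b)$, and let
$\eta_0,\eta_1$ be the two orientations of the pair. For new elements
$c_0,\dots,c_r$, use the units $E(c_{i-1},a_i)$ and $E(b_i,c_i)$.
Transitivity on $(a_i,b_i,c_i)$ and $(c_{i-1},a_i,c_i)$ then expresses
$E(a_i,b_i)\to E(c_{i-1},c_i)$. Add transitivity on $(c_0,c_{i-1},c_i)$ for
$2\le i\le r$, the unit $E(c_r,c_0)$, and $C^-(c_0,c_r)$. This is a gadget
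for $\bigvee_i\neg E(a_i,b_i)$. Exchanging $a_i$ and $b_i$ and adding
$C^+(a_i,b_i)$ makes the $i$-th literal positive.}\QEX
\end{ex}

\begin{ex}
{\em Let $S$ consist of $E(u,x)$, $\neg E(u,x)$ and
\[\begin{array}{l@{\qquad}l}
\neg E(u,u)\vee\neg E(u,x)\vee\neg E(u,y)\vee E(u,z), & E(u,u)\vee E(v,v),\\
E(u,u)\vee E(u,x)\vee E(u,y)\vee\neg E(u,z), & \neg E(u,u)\vee\neg E(v,v).
\end{array}\]
This skeleton is neither Horn nor dual Horn. Resolving the first long
clause with itself produces clauses of unbounded length, so the finite
saturation required in \cite{PMS} is not available.

Once $E(u,u)$ has a value, the instances in which all atoms have first
argument $u$ are Horn or dual Horn. So unit propagation detects the
impossible values of $E(u,u)$, in bounded width. What remains is a set of
clauses with at most two literals. Hence $S$ has a Horn scheme. It
simulates $(1,2)$ with $J=\{u\}$, by adding the unit $E(u,u)$ to each
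gadget. So it has type $2$.}\QEX
\end{ex}

\begin{ex}
{\em It matters that each clause has its own constraint. For $b=0,1$, let
one constraint $R_b(x,y,z)$ guard all four clauses expressing
$P(x)+P(y)+P(z)=b$ modulo $2$. Satisfiability is then decidable in
polynomial time, but by \cite{ABD} there is no Horn description. So
Theorem~\ref{main} does not extend to clauses which are required to share
constraints.}\QEX
\end{ex}

\section{Conclusions}\label{conclusions}

We determined how far the description of $\exists\ov P\,N$ by constrained
Horn clauses can be extended when it has to work for all constraints. It
extends to every one-sorted skeleton which cannot simulate 3-SAT, and to no
other. Simulating Horn clauses is the only obstacle to a linear
description, and simulating implications is the only obstacle to a
first-order one.

Our schemes describe the result of the elimination, not the whole saturated
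set. The lower bounds do not exclude simpler results for particular
constraints or background theories. For example, \cite{PMS} obtains a
first-order result for a skeleton of type $1$ by assuming axioms on
$\pi^i$, $\pi^e$ and $\pi^t$. We leave open the complexity of computing the
type, and the least arity of the predicates needed in a scheme.

\appendix
\section{Proof of Lemma~\ref{known}(2)}\label{app}

We combine the parity construction of \cite{CFI} with graph searching. The
following fact is the searching characterization of path-width \cite{BRST},
applied to complete binary trees, whose path-width is unbounded.

\smallskip\noindent
$(*)$ For every $b$, every sufficiently deep complete binary tree has the
following property. For any sequence $X_1,\dots,X_t$ of sets of at most $b$
vertices, there are vertices $v_i\notin X_i$ such that the path from $v_i$
to $v_{i+1}$ avoids $X_i\cap X_{i+1}$ for all $i<t$.

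\smallskip\noindent{\em Proof of the lemma:}
Suppose that $(1,2)$-SAT has a linear Horn scheme. Take a deep complete
binary tree with root $o$. For $\varepsilon\in\{0,1\}$, let
$\A_\varepsilon$ be the clause set with variables $(u,0),(u,1)$ for every
vertex $u$, and with the following clauses:
\begin{itemize}
\item the unit $(u,0)$ for every leaf $u$, and the unit
$\neg(o,\varepsilon)$;
\item $(u',x)\wedge(u'',y)\to(u,x+y \bmod 2)$ for every vertex $u$ with
children $u',u''$ and all $x,y\in\{0,1\}$.
\end{itemize}
The derivable variables are exactly the $(u,0)$. So $\A_0$ is unsatisfiable
and $\A_1$ is satisfiable.

For a vertex $v$, let $g_v$ exchange $(u,0)$ and $(u,1)$ for all $u$ on the
path from $o$ to $v$, including its ends. After deleting $(v,0)$ and
$(v,1)$ from both structures, $g_v$ is an isomorphism from $\A_0$ to
$\A_1$. Moreover, $g_v$ and $g_{v'}$ agree outside the path from $v$ to
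$v'$.

We use the locality theorems of Hanf and Gaifman \cite{Libkin}. For every
vertex $u$ we can choose $v$ far from $u$. Hence, for any fixed radius and
a deep enough tree, $\A_0$ and $\A_1$ realize each neighbourhood type
equally often. By Hanf's theorem they then agree on any fixed finite set of
first-order sentences. By Gaifman's theorem, every constraint of the scheme
is a Boolean combination of sentences and local formulae. So there is a
number $d$, independent of the depth, such that for deep enough trees and
every constraint $\varphi$,
\[ \A_0\models\varphi(\ov a)\quad\text{iff}\quad
   \A_1\models\varphi(g_v(\ov a)) \]
whenever $v$ has distance more than $d$ from all vertices occurring in
$\ov a$.

Since the scheme is linear and unsatisfiable over $\A_0$, there is a chain
of ground instances $I_1,\dots,I_t$ of its clauses, with constraints true
in $\A_0$, such that $I_1$ has no $\mu$-atom in its body, the head of $I_i$
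is the $\mu$-atom in the body of $I_{i+1}$, and the head of $I_t$ is
$\bot$. Let $X_i$ be the set of vertices at distance at most $d$ from a
vertex occurring in $I_i$. Its size is bounded independently of the depth,
so we can choose $v_1,\dots,v_t$ as in $(*)$.

The constraint of $g_{v_i}(I_i)$ is true in $\A_1$. The maps $g_{v_i}$ and
$g_{v_{i+1}}$ agree on the atom shared by $I_i$ and $I_{i+1}$, because its
vertices lie in $X_i\cap X_{i+1}$. Hence $g_{v_1}(I_1),\dots,g_{v_t}(I_t)$
derives $\bot$ over $\A_1$. This contradicts the satisfiability of $\A_1$.
\QED

\end{document}
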